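# Optimal Control of a String with Elastic Impacts: Convergence of the Double Penalty Method Characterizes the Exponential Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract** A string that rebounds from an obstacle without loss of energy is controlled under control and state constraints. The obstacle is replaced by a rescaled penalty whose profile is nonincreasing, locally Lipschitz and sufficiently decaying. The residual of the resulting equation and the state constraint are then penalized. It is proved that this double approximation, with the obstacle parameter tending to zero first, converges for all feasible problems of this kind exactly when the profile is exponential (and suitably shifted). For every other profile, including all power penalties, the approximate optimal values of some tracking problem stay below the true value. For the classical linear penalty, a fixed smooth time-dependent force is constructed, in any dimension, for which a sequence of penalized solutions loses energy in the limit.

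**Keywords** Elastic impact • Hyperbolic variational inequality • Liouville equation • Optimization • Penalty method

**Mathematics Subject Classification (2020).** Primary 49J40, Secondary 35L85, 74M20

## 1 Introduction

The penalty method is a basic tool in the control of variational inequalities (see [1, 2], and [3, 4] for state constraints). Serovajsky [3] proposed a double approximation for the elliptic obstacle problem with a state constraint. The inequality is first replaced by an equation with a cubic penalty. The residual of this equation is then added to the cost, as in Lions [5], in order to produce minimizing sequences in the sense of Warga [6]. It is suggested at the end of [3] that the approach should extend to hyperbolic inequalities. We determine when this is so for a string vibrating above a rigid obstacle.

Here the inequality does not determine the motion, and an impact law is needed. The penalized equation conserves energy, so the intended law is the elastic one. Elastic motions were constructed by Amerio and Prouse [7] and, for concave obstacles, by Schatzman [8] (see also [9]). Bamberger and Schatzman [10] proved that the penalty method converges to the elastic motion for an unforced string and a plane obstacle. For a general obstacle they obtained a limit which is not known to conserve energy (see also [11]). Limits of penalization are named in [12] as the best known candidates for energy-conserving solutions.

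We consider rescalings of a nonincreasing locally Lipschitz profile with polynomial or faster decay, and prove three results.

First, for the exponential profile the double approximation converges (Theorem 4.4). The control set is convex, closed and bounded in $L_2$, and the state constraint is any set closed under uniform convergence. Apart from feasibility, no constraint qualification is needed, and the state need not be unique. In contrast to [3], the residual is measured in $L_1$, the state constraint is penalized too, and the obstacle parameter tends to zero first.

Second, every other profile fails on some tracking problem, even without a state constraint (Theorem 5.2). This includes the cubic penalty of [3].

Third, for the classical linear penalty the failure occurs already for zero data and one fixed $C^\infty$ force, in every dimension (Theorem 6.2). Thus the limit of the penalty method need not conserve energy. Our force depends on time, so the example does not decide the unforced problem with a fixed obstacle.

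The convergence proof expresses the elastic law through the tree distance coded by a function (see [13]). This is related to the explicit formula of [10]. The exponential version of the distance reflects the integrability of Liouville's equation [14], and parallels the exponential form of Pitman's theorem [15]. The converse uses inverse scattering [16]. Impacts accumulating backward in time, which appear in the last section, are familiar from non-uniqueness examples for a particle [17].

## 2 Problem Statement

Let $\Omega=(0,l)$, $Q=(0,T)\times\Omega$, $\Box=\partial_t^2-\partial_x^2$ and $\nabla=(\partial_t,\partial_x)$. Fix $y_0\in H^1(\Omega)$ and $y_1\in L_2(\Omega)$ such that $y_0\ge0$, and $y_1\ge0$ a.e. on $\{y_0=0\}$. Put

$$E[y](t)=\frac12\int_\Omega|\nabla y|^2dx,\qquad E_0=\frac12\int_\Omega\big(y_1^2+(y_0')^2\big)dx .$$

Functions of $t$ are understood up to null sets. Let $W$ be the set of $y\in H^1(Q)$ with bounded $E[y]$ that equal $y_0$ for $t=0$ and for $x=0,l$. An energy bound gives a bound in $C^{1/2}(\overline Q)$. So a sequence in $W$ with bounded energies has a subsequence converging uniformly and weakly in $H^1(Q)$.

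We use the characteristic coordinates given by $t=\xi+\eta$, $x=\xi-\eta$. Then

$$p:=y_\xi=y_t+y_x,\qquad q:=y_\eta=y_t-y_x,\qquad \Box y=y_{\xi\eta}.$$

A function $y\in W$ is an *elastic state* for the control $v\in L_2(Q)$ if $y_t(0+)=y_1$ and, in the sense of distributions in $Q$,

$$y\ge0,\qquad \mu:=\Box y-v\ge0,\qquad \mu=0\ \text{ on }\{y>0\},\tag{1}$$

$$\partial_\eta p^2=2vp,\qquad \partial_\xi q^2=2vq.\tag{2}$$

The sum and the difference of the equations (2) are the local balances of energy and of longitudinal momentum.

Let $V\subset L_2(Q)$ be convex, closed and bounded, and let $Y\subset C(\overline Q)$ be closed. Denote by $U$ the set of pairs $(v,y)\in V\times Y$ such that $y$ is an elastic state for $v$. We assume $U\neq\emptyset$. For a measurable set $\omega\subset Q$, $y_\partial\in L_2(\omega)$ and $\chi>0$ put

$$I(v,y)=\frac12\int_\omega(y-y_\partial)^2dx\,dt+\frac\chi2\int_Qv^2dx\,dt .$$

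**Problem P1** *Find a pair in $U$ with the least value of $I$.*

For $\varphi\in C_c^\infty([0,T)\times\Omega)$ we write

$$\ell_{v,y}(\varphi)=\int_Q(-y_t\varphi_t+y_x\varphi_x-v\varphi)\,dx\,dt-\int_\Omega y_1\varphi(0,x)\,dx .$$

**Lemma 2.1** *Let $y\in W$ satisfy (1), (2). Then $\mu(Q)<\infty$, $\nabla y(t)$ has a limit in $L_2(\Omega)$ as $t\to0$, and*

$$E[y](t)=E[y](0+)+\int_0^t\!\!\int_\Omega vy_t\,dx\,dt.\tag{3}$$

*If, in addition, $E[y](0+)\le E_0$ and $\ell_{v,y}$ is a nonnegative measure on $[0,T)\times\Omega$ vanishing on $\{y>0\}$, then $y$ is an elastic state.*

*Proof* By (2), on almost every line $\xi=\mathrm{const}$ the function $|p|$ is absolutely continuous and

$$\big|\partial_\eta|p|\big|\le|v|.\tag{4}$$

By (1), $p-\int v\,d\eta$ is nondecreasing on such a line. So $p$ has limits at its ends.

Let $p^*(\xi)$ be the supremum of $|p|$ on the line. By (4) and the energy bound, the integral of $(p^*)^2$ over the lines that meet $\{s\}\times\Omega$ is bounded uniformly in $s$. Hence $p^*\in L_2$. Integrating $\mu=\partial_\eta p-v$ along the lines, we get $\mu(Q)<\infty$.

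By dominated convergence $p$ has a limit in $L_2(\Omega)$ as $t\to0$, and limits in $L_{2,\mathrm{loc}}(0,T)$ as $x\to0,l$. The same is true for $q$. The boundary values of $y$ are constant, so the lateral limits of $2y_t=p+q$ vanish. Thus the flux $y_ty_x$ tends to zero at $x=0,l$, and the sum of the equations (2) gives (3).

Write $y_t(0+)=y_1+h$. The part of $\ell_{v,y}$ carried by $t=0$ is $h\,dx$. Under the additional assumptions, $h\ge0$ and $h=0$ on $\{y_0>0\}$, so $hy_1\ge0$. Since $\|y_1+h\|\le\|y_1\|$ in $L_2(\Omega)$, we get $h=0$. □

In particular, every elastic state satisfies

$$\sqrt{2E[y](t)}\le\sqrt{2E_0}+\sqrt t\,\|v\|_{L_2(Q)}.\tag{5}$$

The conditions (2) are quadratic in $\nabla y$. We replace them by conditions that are stable under uniform convergence. For a rectangle $R=[\xi_0,\xi_1]\times[\eta_0,\eta_1]\subset Q$ define the *distance* between $\eta_0$ and $\eta_1$ along a characteristic by

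$$d(\xi)=y(\xi,\eta_0)+y(\xi,\eta_1)-2m(\xi),\qquad m(\xi)=\min_{\eta_0\le\eta\le\eta_1}y(\xi,\eta).$$

We say that $g$ is a *majorant* for $y$ if

$$|d(\xi_1)-d(\xi_0)|\le\int_Rg\,d\xi\,d\eta\tag{6}$$

for all such $R$, and the same holds with $\xi$ and $\eta$ interchanged.

**Lemma 2.2** *Let $y\in W$ satisfy (1). If (2) holds, then $3|v|$ is a majorant for $y$. If $y$ has a majorant in $L_2(Q)$, then (2) holds.*

*Proof* Assume (2). By continuity it suffices to prove (6) for almost all $\eta_0,\eta_1$. Put $p_i=p(\cdot,\eta_i)$ and $\phi(\xi)=\int_{\eta_0}^{\eta_1}|v|\,d\eta$. For $\xi<\xi'$ let $h(\eta)=y(\xi',\eta)-y(\xi,\eta)$. Since $y_{\xi\eta}\ge v$,

$$h(\eta_0)-\int_\xi^{\xi'}\phi\le h(\eta)\le h(\eta_1)+\int_\xi^{\xi'}\phi\qquad(\eta_0\le\eta\le\eta_1).$$

The difference $m(\xi')-m(\xi)$ lies between $\min h$ and $\max h$. So $m$ is absolutely continuous and $p_0-\phi\le m'\le p_1+\phi$.

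On the open set $\{m>0\}$ we have $|p_1-p_0|\le\phi$. Hence $|d'|=|p_0+p_1-2m'|\le3\phi$ there. Almost everywhere on $\{m=0\}$ we have $m'=0$, so $p_0\le\phi$ and $p_1\ge-\phi$. By (4), $\big||p_1|-|p_0|\big|\le\phi$. Therefore

$$-3\phi\le p_1-|p_1|-\phi\le d'\le p_0+|p_0|+\phi\le3\phi .$$

This proves (6). The other family of characteristics is treated in the same way.

Conversely, let $g\in L_2$ be a majorant. The distance $d(\xi)$ lies between $|y(\xi,\eta_1)-y(\xi,\eta_0)|$ and the variation of $y(\xi,\cdot)$ on $[\eta_0,\eta_1]$. Sum (6) over a partition of $[\eta_0,\eta_1]$ and let its mesh tend to zero. For almost all $\xi_0,\xi_1$ we obtain

$$\Big|\int_{\eta_0}^{\eta_1}\big(|q(\xi_1,\eta)|-|q(\xi_0,\eta)|\big)d\eta\Big|\le\int_Rg\,d\xi\,d\eta .$$

Thus $\big|\partial_\xi|q|\big|\le g$, and $\partial_\xi q^2=2|q|\,\partial_\xi|q|$ is an integrable function. On $\{y=0\}$ we have $q=0$ a.e., so this function equals $2vq$ there. On the open set $\{y>0\}$ it equals $2vq$ because $q_\xi=v$. The proof for $p$ is the same. □

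**Lemma 2.3** *Let $v_k\to v$ weakly in $L_2(Q)$, and let $y_k$ be an elastic state for $v_k$. Then a subsequence of $\{y_k\}$ converges uniformly to an elastic state for $v$.*

*Proof* By (5) we may assume that $y_k\to y$ uniformly and $|v_k|\to g$ weakly in $L_2(Q)$. The conditions (1), the bound (5), and the sign and support of $\ell_{v_k,y_k}$ pass to the limit. So does (6), with the majorant $3g$. Lemma 2.2 gives (2), and Lemma 2.1 gives the initial condition. □

**Theorem 2.4** *The minimum in Problem P1 is attained.*

*Proof* Apply Lemma 2.3 to a minimizing sequence. The set $V$ is weakly compact, $Y$ is closed, and $I$ is lower semicontinuous for this convergence. □

## 3 Approximation of the Control Problem

A *profile* is a nonincreasing locally Lipschitz function $b:\mathbb R\to[0,\infty)$, $b\not\equiv0$, such that $b(s)\to0$ and $b'(s)=O(s^{-4})$ as $s\to+\infty$. Put $B(s)=\int_s^\infty b$. Choose *shifts* $\rho_\varepsilon$ with $\rho_\varepsilon\to0$ and $B(\rho_\varepsilon/\varepsilon)\to0$ as $\varepsilon\to0$. The last condition makes the initial penalty energy vanish in the limit. Consider the equation

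$$\Box y=b_\varepsilon(y)+v,\qquad b_\varepsilon(y)=\frac1\varepsilon\,b\Big(\frac{y+\rho_\varepsilon}{\varepsilon}\Big).\tag{7}$$

Since $H^1(\Omega)\subset C(\overline\Omega)$ and $B\ge0$, the usual energy method gives a unique solution $y_\varepsilon[v]\in W$ with initial velocity $y_1$. It satisfies (5) with $E_0+o(1)$ in place of $E_0$.

Write $s^-=\max(-s,0)$. The power penalties correspond to $b(s)=(s^-)^r$, $r\ge1$, and $\rho_\varepsilon=0$. The classical case is $r=1$, and [3] uses $r=3$.

A profile is *exponential* if $b(s)=C_1e^{-C_2s}$ with $C_1,C_2>0$. In this case we take $\rho_\varepsilon=C_2^{-1}\varepsilon\ln(C_1/\varepsilon)$. After rescaling $\varepsilon$ this gives

$$b_\varepsilon(y)=e^{-2y/\varepsilon}.\tag{8}$$

**Problem P2** *Minimize $I(v,y_\varepsilon[v])$ over all $v\in V$ with $y_\varepsilon[v]\in Y$.*

For the penalty (8) the distance has a smooth counterpart,

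$$d_\varepsilon(\xi)=y(\xi,\eta_0)+y(\xi,\eta_1)+\varepsilon\ln\int_{\eta_0}^{\eta_1}e^{-2y(\xi,\eta)/\varepsilon}d\eta .$$

**Lemma 3.1** *Let $y$ be continuous near $R$, and let $y_{\xi\eta}=e^{-2y/\varepsilon}+\nu$, where $\nu$ is a Radon measure in the variables $\xi,\eta$. Then $|d_\varepsilon(\xi_1)-d_\varepsilon(\xi_0)|\le|\nu|(R)$.*

*Proof* Suppose first that $y$ is smooth, and fix $\xi$. Let $G$ and $F$ be the primitives of $e^{-2y/\varepsilon}$ and $\nu$ in $\eta$ that vanish at $\eta_0$. Then $p=p_0+G+F$ and $\int_{\eta_0}^{\eta_1}GG'=G(\eta_1)^2/2$. Hence

$$d_\varepsilon'=p_0+p_1-\frac2{G(\eta_1)}\int_{\eta_0}^{\eta_1}pG'\,d\eta=\frac1{G(\eta_1)}\int_{\eta_0}^{\eta_1}\big(F(\eta_1)-2F\big)G'\,d\eta .$$

Since $|F(\eta_1)-2F|\le\int_{\eta_0}^{\eta_1}|\nu|\,d\eta$, the assertion follows. In general, mollify $y$. The mollified function satisfies the equation with the mollified measure, up to an error that tends to zero uniformly on $R$. As $R$ is closed, we can pass to the limit. □

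For $v\in L_2(Q)$ and $y\in W$ define the *residual*

$$r_\varepsilon(v,y)=\sup\Big\{\ell_{v,y}(\varphi)-\int_Qb_\varepsilon(y)\varphi\,dx\,dt\ :\ \varphi\in C_c^\infty([0,T)\times\Omega),\ |\varphi|\le1\Big\}.$$

For regular $y$ with initial velocity $y_1$ this is the $L_1$ norm of $\Box y-b_\varepsilon(y)-v$.

**Theorem 3.2** *Let the penalty be (8). Suppose that $\varepsilon_k\to0$, $v_k\to v$ weakly in $L_2(Q)$, the functions $y_k\in W$ have bounded energies, and $r_{\varepsilon_k}(v_k,y_k)\to0$. Then every uniform limit point $y$ of $\{y_k\}$ is an elastic state for $v$.*

*Proof* Extend $v_k$ by zero to $-1<t<0$. Extend $y_k$ there by the solution of (7) with the data $y_0,y_1$ at $t=0$. On $\widetilde Q=(-1,T)\times\Omega$ we get

$$\Box y_k=e^{-2y_k/\varepsilon_k}+v_k+\nu_k,\qquad|\nu_k|(\widetilde Q)\to0 .$$

We may assume that $y_k\to y$ uniformly and $|v_k|\to g$ weakly in $L_2(\widetilde Q)$.

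The nonnegative functions $e^{-2y_k/\varepsilon_k}$ converge to $\Box y-v$ as distributions. Thus they are locally bounded in $L_1$, which forces $y\ge0$. They tend to zero locally uniformly on $\{y>0\}$. This proves (1) on $\widetilde Q$, together with the sign and support conditions on $\ell_{v,y}$.

By uniform convergence and Laplace's principle, the quantity $d_{\varepsilon_k}$ formed from $y_k$ tends to the distance $d$ formed from $y$. By Lemma 3.1 and its symmetric version, $g$ is a majorant for $y$. So (2) holds on $\widetilde Q$ by Lemma 2.2.

The identity (3), applied on $\widetilde Q$, shows that $E[y]$ is continuous across $t=0$. Since $E[y]\le E_0$ for $t<0$, we have $E[y](0+)\le E_0$. Lemma 2.1 completes the proof. □

*Remark 3.3* Taking $y_k=y_{\varepsilon_k}[v]$, we see that every control has an elastic state. It also follows that $\liminf_{\varepsilon\to0}\inf\mathrm{P2}\ge\min\mathrm{P1}$ for the penalty (8). The opposite inequality does not follow. The penalized state may leave $Y$, or approach an elastic state other than the optimal one.

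## 4 Second Approximation of the Control Problem

Fix $M\ge1+6\big(2E_0+T\sup_V\|v\|^2_{L_2(Q)}\big)$, and put $W_M=\{y\in W:E[y]\le M\}$. For $\delta>0$ define

$$I_{\varepsilon,\delta}(v,y)=I(v,y)+\frac1\delta\Big[r_\varepsilon(v,y)+\operatorname{dist}_{C(\overline Q)}(y,Y)\Big].$$

**Problem P3** *Find a pair in $V\times W_M$ with the least value of $I_{\varepsilon,\delta}$.*

**Lemma 4.1** *For every profile the minimum in Problem P3 is attained.*

*Proof* The set $V\times W_M$ is sequentially compact for weak convergence of $v$ and uniform convergence of $y$. The residual is a supremum of functionals that are continuous for this convergence. So $I_{\varepsilon,\delta}$ is lower semicontinuous. □

We must show that every elastic state nearly solves the penalized equation. For this we describe the reaction $\mu$.

**Lemma 4.2** *Let $y$ be an elastic state. There is a Borel set $\Gamma\subset\{y=0\}$ of Lebesgue measure zero, outside which $\mu$ is absolutely continuous, with the following property. For each $z_0\in\Gamma$ there are $\alpha,\beta>0$ such that, as $r\to0$,*

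$$y^r(z):=r^{-1}y(z_0+rz)\to|\lambda(z)|,\qquad\lambda(\xi,\eta)=\alpha\xi+\beta\eta,$$

*locally uniformly and in $W^{1,1}_{\mathrm{loc}}$. Moreover, $|y^r_\xi|\to\alpha$ and $|y^r_\eta|\to\beta$ locally in $L_\infty(dt;L_2(dx))$.*

*Proof* Let $P$ be the representative of $|p|$ that is continuous in $\eta$ for almost all $\xi$. Let $S$ be the analogous representative of $|q|$. It suffices to work in a rectangle $J'\times J$ compactly contained in $Q$.

We have $\mu=d\xi\otimes\mu_\xi$, where $\mu_\xi=\partial_\eta p(\xi,\cdot)-v(\xi,\cdot)$. So $\mu$ does not charge a null set of lines $\xi=\mathrm{const}$. If $P(\xi,\cdot)$ vanishes at $\eta\le\eta'$, then $\mu_\xi([\eta,\eta'])\le\int_\eta^{\eta'}|v|$. Hence $\mu$ is absolutely continuous on $\{P=0\}$. The symmetric statements hold for the other family.

Choose a countable dense set $D\subset J$ such that, for $\eta\in D$, the function $y(\cdot,\eta)$ is absolutely continuous and its derivative $p(\cdot,\eta)$ has modulus $P(\cdot,\eta)$. Call $\xi_0$ *regular* if it is a Lebesgue point, in the mean square sense, of all the maps

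$$\xi\mapsto P(\xi,\cdot)\in C(\overline J),\qquad\xi\mapsto v(\xi,\cdot)\in L_1(J),\qquad\xi\mapsto p(\xi,\eta)\quad(\eta\in D).$$

Almost every $\xi_0$ is regular. Define regular values $\eta_0$ symmetrically. Let $\Gamma$ consist of the zeros of $y$ with regular coordinates at which $\alpha:=P>0$ and $\beta:=S>0$. Then $\mu$ is absolutely continuous outside $\Gamma$. The set $\Gamma$ is null, because $p=0$ a.e. on $\{y=0\}$.

Move $z_0\in\Gamma$ to the origin. Regularity gives

$$\int_{|\xi|<r}\ \sup_{|\eta|<r}|P-\alpha|^2\,d\xi=o(r),\tag{9}$$

and similarly for $S$. This proves the last assertion of the lemma and the local equicontinuity of $\{y^r\}$.

The distance between $0$ and $\xi$ along the line $\eta=0$ equals $y(\xi,0)$. Along a line $\eta\in D$ it equals $P(0,\eta)|\xi|+o(\xi)$. By Lemma 2.2 these numbers differ by at most $3|\xi|\,\big|\int_0^\eta|v(0,\cdot)|\big|+o(\xi)$. Letting $\eta\to0$ and using symmetry, we get

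$$y(\xi,0)=\alpha|\xi|+o(\xi),\qquad y(0,\eta)=\beta|\eta|+o(\eta).$$

Integrating from the two axes and using (9), we obtain $y(z)\ge\big|\alpha|\xi|-\beta|\eta|\big|-o(|z|)$. For $\xi\eta\ge0$, condition (1) gives

$$y(\xi,\eta)\ge y(\xi,0)+y(0,\eta)-\int_0^\xi\!\!\int_0^\eta|v|,\tag{10}$$

where the integral is $o(|z|)$ since $v\in L_2$. Together these bounds show that $y\ge|\lambda|-o(|z|)$. So, for every small $\gamma>0$, the measure $\mu$ vanishes near the origin in the two convex cones $\{\pm\lambda>\gamma|z|\}$.

By (10) and the equality $|p(0,\eta)|=P(0,\eta)$, we have $p(0,\eta)\to\pm\alpha$ as $\eta\to\pm0$ in $D$. Fix a small $\eta_*\in D$, $\eta_*>0$, and let $r<\eta_*$. If $|z|<r$ and $\lambda(z)>\gamma|z|$, the segment from $z$ to $(\xi,\eta_*)$ stays in the cone. Hence

$$|p(z)-p(\xi,\eta_*)|\le\int_{-\eta_*}^{\eta_*}|v(\xi,\eta)|\,d\eta .$$

Average over $z$, let $r\to0$, and then let $\eta_*\to0$. It follows that $y^r_\xi\to\alpha$ in $L_{1,\mathrm{loc}}$ on this cone. Likewise $y^r_\xi\to-\alpha$ on the opposite cone. The remaining sector has angle $O(\gamma)$ and is controlled by (9). Thus $y^r_\xi\to\alpha\operatorname{sign}\lambda$, and similarly $y^r_\eta\to\beta\operatorname{sign}\lambda$. Equicontinuity and $y^r(0)=0$ give the uniform convergence. □

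**Lemma 4.3** *Let the penalty be (8), and let $y$ be an elastic state for $v\in V$. For small $\varepsilon$ there are $w_\varepsilon\in W_M$ such that $w_\varepsilon\to y$ uniformly and $r_\varepsilon(v,w_\varepsilon)\to0$ as $\varepsilon\to0$.*

*Proof* Write $\mu=h+\sigma$, where $\sigma$ is the restriction of $\mu$ to $\Gamma$. Then $0\le h\in L_1(Q)$, and $h=0$ on $\{y>0\}$. Fix $\gamma\in(0,1/2)$. Choose $\theta\in C_c^\infty(Q)$ and an open set $O$, $\Gamma\subset O\subset Q$, such that

$$\|e^{-2\theta}-h\|_{L_1(Q)}\le\gamma,\qquad\int_O\big(|v|+e^{-2\theta}\big)\le\gamma .$$

Let $K=\{|t|\le1,|x|\le1\}$. Take a smooth $\zeta$, $0\le\zeta\le1$, supported inside $K$ and equal to $1$ near $(1-\gamma)K$. For $z_i\in\Gamma$ and $r_i>0$ put

$$K_i=z_i+r_iK,\qquad F_i=K_i\setminus\big(z_i+(1-\gamma)r_iK\big),\qquad\zeta_i=\zeta\big((\cdot-z_i)/r_i\big).$$

Let $\lambda_i$ be the linear function of Lemma 4.2, centered at $z_i$, and let $u_i=|\lambda_i|$.

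The measure $\Box u_i$ is a positive multiple of the length on a line through $z_i$. By Lemma 4.2 the rescalings of $\mu$ converge weakly to it. In particular, $\mu(K_i)/r_i$ has a positive limit as $r_i\to0$. Therefore, for all small $r_i$, we have $K_i\subset O$, $|u_i-y|\le\gamma$ on $K_i$, and

$$\mu(F_i)+(\Box u_i)(F_i)\le3\gamma\mu(K_i),\qquad\big\|[\Box,\zeta_i](u_i-y)\big\|_{L_1}\le\gamma\mu(K_i).\tag{11}$$

Here the commutator $[\Box,\zeta_i]$ is a first order operator. Also, on almost every time section of $K_i$,

$$\int\big(|\nabla u_i|+|\nabla\zeta_i|\,|u_i-y|\big)^2dx\le2\int|\nabla y|^2dx.\tag{12}$$

By the Vitali–Besicovitch theorem [18, Sect. 2.8], finitely many disjoint squares with these properties cover $\Gamma$ up to a set of $\sigma$-measure at most $\gamma$.

The functions

$$u_i^\varepsilon=\varepsilon\ln\cosh\frac{\lambda_i}\varepsilon+\frac\varepsilon2\ln\frac\varepsilon{\alpha_i\beta_i}$$

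solve $\Box u=e^{-2u/\varepsilon}$. They converge to $u_i$ uniformly and in $W^{1,1}(K_i)$, and $|\nabla u_i^\varepsilon|\le|\nabla u_i|$. Put

$$w_\varepsilon=\Big(1-\sum\zeta_i\Big)(y+\varepsilon\theta)+\sum\zeta_iu_i^\varepsilon .$$

This function equals $y$ near $\partial Q$. So $r_\varepsilon(v,w_\varepsilon)$ is the total variation in $Q$ of the measure $\Box w_\varepsilon-e^{-2w_\varepsilon/\varepsilon}-v$.

Outside the squares this measure is $\sigma+h+\varepsilon\Box\theta-e^{-2\theta}e^{-2y/\varepsilon}$. Its variation there is at most $2\gamma+o(1)$, by dominated convergence. On $K_i\setminus F_i$ it is $-v$. On $F_i$, by convexity of the exponential, its modulus does not exceed

$$\mu+|v|+\varepsilon|\Box\theta|+e^{-2\theta}+2\Box u_i^\varepsilon+\big|[\Box,\zeta_i](u_i^\varepsilon-y-\varepsilon\theta)\big| .$$

By (11) we obtain $\limsup_{\varepsilon\to0}r_\varepsilon(v,w_\varepsilon)\le7\gamma\,(1+\mu(Q))$. Moreover, $|w_\varepsilon-y|\le\gamma+o(1)$. By (12) and (5), $E[w_\varepsilon]\le(1+\sqrt2)^2E[y]+o(1)\le M$ for small $\varepsilon$. It remains to let $\gamma$ tend to zero slowly with $\varepsilon$. □

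**Theorem 4.4** *Let the penalty be (8). There is a function $\varepsilon(\delta)>0$, depending on the problem, with the following property. If $\delta_k\to0$, $0<\varepsilon_k\le\varepsilon(\delta_k)$, and $(v_k,y_k)$ solves Problem P3 with these parameters, then*

$$I_{\varepsilon_k,\delta_k}(v_k,y_k)\to\min\mathrm{P1}.$$

*Every subsequence of $\{(v_k,y_k)\}$ has a further subsequence converging strongly in $L_2(Q)\times C(\overline Q)$ to a solution of Problem P1.*

*Proof* Apply Lemma 4.3 to a solution $(v_*,y_*)$ of Problem P1. Choose $\varepsilon(\delta)\le\delta$ so that $w_\varepsilon\in W_M$ and $I_{\varepsilon,\delta}(v_*,w_\varepsilon)\le\min\mathrm{P1}+\delta$ for all $\varepsilon\le\varepsilon(\delta)$. Then

$$I(v_k,y_k)\le I_{\varepsilon_k,\delta_k}(v_k,y_k)\le\min\mathrm{P1}+\delta_k .$$

Hence $r_{\varepsilon_k}(v_k,y_k)\to0$ and $\operatorname{dist}(y_k,Y)\to0$. Pass to a subsequence with $v_k\to v$ weakly and $y_k\to y$ uniformly. By Theorem 3.2, $(v,y)\in U$. So

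$$\min\mathrm{P1}\le I(v,y)\le\liminf I(v_k,y_k).$$

Thus $(v,y)$ is optimal and the values converge. Since $\chi>0$, the norms of $v_k$ converge to the norm of $v$. Therefore $v_k\to v$ strongly. □

## 5 Necessary Condition of Convergence

We now show that any other penalty can exchange energy between the visible motion and short waves. By $\langle\cdot\rangle$ denote the mean over a period in the space variable.

We use the uniqueness theorem of inverse scattering [16]. A real potential integrable with the weight $1+\tau^2$ is determined by its reflection coefficient, its negative eigenvalues and their norming constants. In particular, if it is reflectionless and has at most one negative eigenvalue, it is either zero or of the form $-2\lambda^2\cosh^{-2}\lambda(\tau-\tau_1)$ with $\lambda>0$.

**Lemma 5.1** *Let the profile $b$ be non-exponential. Then the equation $u_{\tau\tau}-u_{XX}=b(u)$ has a global solution, periodic in $X$ and of finite energy per period, such that*

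$$u=c_\pm|\tau|+o(|\tau|)\quad\text{as }\tau\to\pm\infty,$$

*uniformly in $X$, where $c_\pm>0$ and $c_+\ne c_-$.*

*Proof* Suppose there is no such solution. Take any $s_0$ with $b(s_0)>0$, and solve

$$u_0''=b(u_0),\qquad u_0(0)=s_0,\qquad u_0'(0)=0 .$$

The function $u_0$ is even and convex. Its derivative vanishes only at zero and tends to $\pm c$, where $c=\sqrt{2B(s_0)}$. The function $\Pi=-b'(u_0)$ is defined a.e., is even, and is bounded by $C(1+|\tau|)^{-4}$.

Let $\kappa>0$, and let $\phi$ be a real solution of

$$\phi''+(\kappa^2+\Pi)\phi=0.\tag{13}$$

Let $u^a$ solve the nonlinear wave equation with the Cauchy data of $u_0+a\phi\cos\kappa X$ at $\tau=0$. On bounded time intervals,

$$(u^a-u_0)/a\to\phi\cos\kappa X\quad\text{in the energy norm as }a\to0.\tag{14}$$

Indeed, $a^{-1}[b(u_0+a\phi\cos\kappa X)-b(u_0)]$ tends to $-\Pi\phi\cos\kappa X$ boundedly and almost everywhere, and Gronwall's inequality applies.

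Write $u^a=\bar u+w$ with $\bar u=\langle u^a\rangle$, and put $e=\frac12\langle w_\tau^2+w_X^2\rangle$. The quantity

$$\tfrac12(\bar u')^2+e+\langle B(u^a)\rangle\tag{15}$$

is conserved. So $w$ and $\bar u'$ are bounded, uniformly for small $a$. The function $\bar u$ is convex, and $\bar u'(\pm1)\to u_0'(\pm1)$ as $a\to0$. Hence $u^a\ge c'|\tau|-C$, with $c'>0$ and $C$ independent of small $a$. Also $\bar u'$ has limits $\pm c_\pm$ with $c_\pm>0$. By Poincaré's inequality,

$$|e'|=\big|\langle(b(u^a)-b(\bar u))w_\tau\rangle\big|\le C(1+|\tau|)^{-4}e .$$

Thus $e(\pm\infty)=e(\pm\tau_0)(1+O(\tau_0^{-3}))$, uniformly in $a$. Together with (14) this yields

$$\lim_{a\to0}4a^{-2}e(\pm\infty)=\lim_{\tau\to\pm\infty}\big((\phi')^2+\kappa^2\phi^2\big).$$

By our supposition $c_+=c_-$. Then (15) gives $e(+\infty)=e(-\infty)$. So the two limits on the right coincide for every real solution of (13).

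Consider the complex solution of (13) that behaves as $e^{i\kappa\tau}$ at $-\infty$ and as $Ae^{i\kappa\tau}+A'e^{-i\kappa\tau}$ at $+\infty$. Applying the last conclusion to its real and imaginary parts, we get $|A|^2+|A'|^2=1$. The Wronskian gives $|A|^2-|A'|^2=1$. Hence $A'=0$ for all $\kappa>0$, that is, the potential $-\Pi$ is reflectionless.

The function $u_0'$ solves (13) with $\kappa=0$ and has constant sign on each half-line. So $-d^2/d\tau^2-\Pi$ is nonnegative on functions vanishing at zero. It therefore has at most one negative eigenvalue. Also $\Pi\not\equiv0$, since $u_0'$ is bounded and nonconstant. As $\Pi$ is even, we conclude that $\Pi=2\lambda^2\cosh^{-2}\lambda\tau$.

The bounded solutions of (13) with $\kappa=0$ are then the multiples of $\tanh\lambda\tau$. Therefore

$$u_0=s_0+\frac c\lambda\ln\cosh\lambda\tau,\qquad b(u_0)=u_0''=c\lambda\,e^{-2\lambda(u_0-s_0)/c}.$$

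So $b$ is exponential on $[s_0,\infty)$. Since $s_0$ can be arbitrarily negative, this is a contradiction. □

**Theorem 5.2** *Let the profile be non-exponential, with any shifts. For any $l,T,y_0,y_1$ as in Sect. 2 there are a ball $V$, a square $\omega$, a target $y_\partial$ and $\chi>0$ such that, with $Y=C(\overline Q)$,*

$$\limsup_{\varepsilon\to0}\ \sup_{\delta>0}\ \min\mathrm{P3}\ \le\ \limsup_{\varepsilon\to0}\ \inf\mathrm{P2}\ <\ \min\mathrm{P1}.$$

*Proof* Choose a square $K=\{|t-t_*|\le5a,\ |x-x_*|\le5a\}$ contained in $Q\cap\{t<x<l-t\}$. By d'Alembert's formula and $b\ge0$, there is a constant control $v^0$ such that $y_\varepsilon[v^0]\ge1$ on $K$ for all $\varepsilon$.

With $u$ from Lemma 5.1 put

$$u_\varepsilon=\varepsilon\,u\Big(\frac{t-t_*}\varepsilon,\frac x\varepsilon\Big)-\rho_\varepsilon .$$

These functions solve (7) with $v=0$ and have bounded energies. They converge uniformly to the function $y_\partial$ equal to $c_\pm|t-t_*|$ for $\pm(t-t_*)\ge0$.

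Take a smooth $\zeta$, $0\le\zeta\le1$, supported in $K$ and equal to $1$ near the segment $\{t=t_*-a,\ |x-x_*|\le3a\}$. For $t\le t_*-a$ put

$$z_\varepsilon=(1-\zeta)\,y_\varepsilon[v^0]+\zeta u_\varepsilon,\qquad v_\varepsilon=\Box z_\varepsilon-b_\varepsilon(z_\varepsilon),$$

and put $v_\varepsilon=0$ afterwards. On $K\cap\{t\le t_*-a\}$ the functions $y_\varepsilon[v^0]$, $u_\varepsilon$, $z_\varepsilon$ exceed a positive constant for small $\varepsilon$. So their penalty terms tend to zero there. The commutator $[\Box,\zeta](u_\varepsilon-y_\varepsilon[v^0])$ is bounded in $L_2$. Hence, for small $\varepsilon$, all $v_\varepsilon$ lie in a closed ball $V\subset L_2(Q)$ with center zero and some radius $R_0$. By finite speed of propagation,

$$y_\varepsilon[v_\varepsilon]=u_\varepsilon\quad\text{on }\omega=\{|t-t_*|<a,\ |x-x_*|<a\}.$$

Therefore $\limsup_{\varepsilon\to0}\inf\mathrm{P2}\le\chi R_0^2/2$.

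For the function $y_\partial$ the quantity $p^2$ jumps across $t=t_*$. So $y_\partial$ violates (2) in $\omega$ for every control. The elastic states with controls in $V$ form a nonempty compact subset of $C(\overline Q)$, by Remark 3.3 and Lemma 2.3. Thus $\frac12\int_\omega(y-y_\partial)^2\ge m>0$ on this set, and $\min\mathrm{P1}\ge m$. It suffices to take $\chi<2m/R_0^2$.

The first inequality of the theorem holds because $y_\varepsilon[v]\in W_M$ for $v\in V$ and small $\varepsilon$, and $r_\varepsilon(v,y_\varepsilon[v])=0$. □

Theorems 4.4 and 5.2 give the main result.

**Corollary 5.3** *A profile is exponential if and only if its shifts can be chosen so that*

$$\lim_{\delta\to0}\ \limsup_{\varepsilon\to0}\,\big|\min\mathrm{P3}-\min\mathrm{P1}\big|=0$$

*for every Problem P1 with $U\ne\emptyset$.*

## 6 Loss of Energy for a Fixed Smooth Control

The controls in Theorem 5.2 depend on $\varepsilon$ and oscillate. For the classical penalty

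$$\Box y=\varepsilon^{-2}y^-+f\tag{16}$$

one smooth control is enough. We use many impacts to amplify a very small short wave.

Put $\kappa=\sqrt5/2$ and $L=2\pi/\kappa$. A *ripple* is a finite energy solution of $\Box w=0$ that is even and $L\varepsilon$-periodic in $x\in\mathbb R$ and has zero mean. Its norm $\|w\|=\langle|\nabla w|^2\rangle^{1/2}$ does not depend on time, and $|w|\le C\varepsilon\|w\|$. Let $w^I$ be its component along $\cos(\kappa x/\varepsilon)$, and let $w^{II}=w-w^I$. Fix $0\le\vartheta\in C_c^\infty(0,1/2)$, $\vartheta\not\equiv0$. A *seed* is a function

$$\Phi=a\varepsilon\,\vartheta\big((t-s')/\varepsilon\big)\cos(\kappa x/\varepsilon).$$

In this section $C$ denotes absolute constants.

**Lemma 6.1** *Let $c>0$, $[s',s'+\varepsilon/2]\subset[s,s+\pi\varepsilon]$, and $A:=\|w\|+|a|\le c/C$, where $w$ is a ripple. Let $y$ solve (16) with $f=\Box\Phi$ and with the Cauchy data of $c(s-t)+w$ at $t=s-\varepsilon$. Then, for $t\ge s+(\pi+1)\varepsilon$,*

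$$0<y=c'(t-s-\pi\varepsilon)+h+w',\qquad|c'-c|+\frac{|h|}\varepsilon+\|w'-\widehat w\|\le\frac{CA^2}c .$$

*Here $c',h$ are constants, $w',\widehat w$ are ripples, and $\widehat w$ depends linearly on $(w,a)$. Moreover:*

*(i) If $w=0$, then $\widehat w^{II}=0$ and $|a|/C\le\|\widehat w\|\le C|a|$.*

*(ii) If $a=0$, then $\|\widehat w^{II}\|\le1.1\|w^{II}\|$ and $\|\widehat w^I\|=G(s/\varepsilon)\|w^I\|$. The function $G$ depends on $w$, is $L$-periodic and $C$-Lipschitz, and has the range $[\sqrt5/3,\,3/\sqrt5]$.*

*Proof* By scaling assume $c=\varepsilon=1$ and $s=0$. For $A=0$ the solution $u_0$ equals $-t$, $-\sin t$, $t-\pi$ on $t\le0$, $[0,\pi]$, $t\ge\pi$, respectively.

On $[-1,\pi+1]$ the difference $z=y-u_0$ is $O(A)$ in the energy norm, hence uniformly. The expression $\Box z+\mathbf 1_{(0,\pi)}(t)z-\Box\Phi$ is $O(A)$. It vanishes unless $|u_0|\le|z|$, and this requires $t$ to be within $CA$ of $0$ or $\pi$. So $z$ differs by $O(A^2)$ from the solution of

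$$\Box\hat z+\mathbf 1_{(0,\pi)}(t)\,\hat z=\Box\Phi,\qquad\hat z=w\ \text{ for }t\le0 .$$

Let $\widehat w$ be $\hat z$ for $t\ge\pi$. This proves the estimate. The positivity follows from it.

On $(0,\pi)$ the $n$th harmonic has the frequency $\sqrt{n^2\kappa^2+1}$. So for $a=0$ its norm is multiplied by at most $\sqrt{1+(n\kappa)^{-2}}$. This is less than $1.1$ for $n\ge2$.

For $n=1$ the frequency is $3/2$. The amplitude $\phi$ is transformed by

$$(\kappa\phi,\phi')\mapsto(-\Lambda^{-1}\phi',\ \Lambda\kappa\phi),\qquad\Lambda=3/\sqrt5 .$$

A change of $s$ rotates the incoming vector. This proves (ii).

For $w=0$ the amplitude solves $\phi''+\frac94\phi=a(\vartheta''+\frac54\vartheta)(t-s')$ on $(0,\pi)$. Assertion (i) follows because $\int\vartheta(t)e^{3it/2}dt\ne0$. □

**Theorem 6.2** *Let $\Omega\subset\mathbb R^n$, $n\ge1$, be a bounded domain and $T>0$. There are $v\in C_c^\infty((0,T)\times\Omega)$, a sequence $\varepsilon_k\to0$, an interval $H\subset(0,T)$ and $m>0$ with the following property. Every weak $H^1$ limit point $y$ of the solutions of*

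$$y_{tt}-\Delta y=\varepsilon_k^{-2}y^-+v$$

*with zero initial and boundary data satisfies*

$$E[y](t)\le\int_0^t\!\!\int_\Omega vy_t\,dx\,dt-m\qquad\text{for a.e. }t\in H .$$

*Proof* We first construct a force for (16) on the line. Let $N$ be a large integer. The constants $C$ do not depend on it.

*Step 1. The form of the force.* For $k\ge1$ and $j\ge N$ put

$$J_k=N^{4^k},\qquad\varepsilon_k=J_k^{-3},\qquad\hat\varepsilon_j=\max\{\varepsilon_k:J_k>j\}\le j^{-3},$$

$$t_j=\frac1j,\qquad\Delta_j=t_j-t_{j+1},\qquad A_j=0.8^j,\qquad c_j=0.9^j\,N^{-\#\{k:\,J_k<j\}}.$$

Then $c_{j+1}\le0.9c_j$, $c_{J_k+1}\le c_{J_k}/N$, and $A_j/c_j\le j(8/9)^j$. Note that $j$ decreases as time advances.

On $[t_{j+1},t_j]$ take the continuous function that vanishes at both ends and has the slopes $c_{j+1}$, $c_j-c_{j+1}$, $-c_j$ on the successive thirds. Smooth its two inner corners by a nonnegative even mollifier of radius $\Delta_j/12$. Call the result $\bar y$, and put $f_0=\bar y''$ inside these intervals and $f_0=0$ elsewhere. In the $j$th interval $f_0$ is supported in the middle half $H_j$, and $\bar y\ge c_{j+1}\Delta_j/4$ on $H_j$.

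Let $\psi_j$ be a fixed smooth step from $0$ to $1$, rescaled to $H_j$. For an integer $K\ge1$ we construct

$$f^K=f_0+\sum_{N<j<J_K}\tau_j\psi_j''+\sum_{k\le K}\Box\Phi_k,\qquad0\le\tau_j\le4Lc_j\hat\varepsilon_j .$$

Here $\Phi_k$ is a seed for $\varepsilon=\varepsilon_k$, with $|a|\le CA_{J_k}$, supported within $\Delta_{J_k}/8$ of $t_{J_k}$. The amplitudes decay exponentially and the scales only polynomially. So all derivatives of $f^K$ are bounded uniformly in $K$. The free parameters will be chosen in the order of increasing time.

For $k\le K$ let $y_k$ solve (16) with $\varepsilon=\varepsilon_k$, zero data, and the force $f^K-\sum_{i<k}\Box\Phi_i$. It is even and $L\varepsilon_k$-periodic in $x$. We shall arrange that, for $N<j\le J_k$, it has an impact as in Lemma 6.1 near $t_j$, is positive between these impacts, and leaves impact $j$ with a ripple satisfying

$$\big|\,\|w^I\|-A_j\big|\le A_j/100,\qquad\|w^{II}\|\le A_j/100.\tag{17}$$

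If the mean of $y_k$ before impact $j$ is $c(s-t)$, put $\sigma_j=|c-c_j|$ and $e_j=c|s-t_j|$.

*Step 2. Impact number $J=J_k$.* Let $z(t)$ be the solution for $\varepsilon_k$ with all seeds omitted. Before $\Phi_k$ acts, $y_k-z$ is produced by the seeds with $i>k$. By Gronwall's inequality its norm $\langle|\nabla\cdot|^2+\varepsilon_k^{-2}|\cdot|^2\rangle^{1/2}$ is at most

$$Ce^{C/\varepsilon_k}\sum_{i>k}A_{J_i}\le Ce^{CJ^3}0.8^{J^4}\le A_J^2.\tag{18}$$

The quantity $\big((z')^2+\varepsilon_k^{-2}(z^-)^2\big)^{1/2}$ grows at most by the integral of the modulus of the force. Hence $|z'|\le Cc_j$ on $[t_{j+1},t_j]$. At the time $t_{J+1}$ this quantity is at most $Cc_J/N$, and $|z|\le Cc_J\Delta_J/N$.

On the first half of $[t_{J+1},t_J]$ we have $f_0\ge0$, while $\int|\tau_J\psi_J''|\le Cc_J/N$. The same growth estimate bounds $z'$ from above, and the sign of the penalty bounds it from below. Both bounds give $|z'-\bar y'|\le Cc_J/N$.

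At the midpoint $\bar y\ge c_J\Delta_J/6$. So $z$ is positive there and moves freely until it approaches zero near $t_J$. By (18), $y_k$ arrives with a ripple of norm at most $A_J^2$ and with

$$\sigma_J\le Cc_J/N,\qquad e_J\le Cc_J\Delta_J/N.\tag{19}$$

One of the two end subintervals of $[s,s+\pi\varepsilon_k]$ of length $\varepsilon_k/2$ is at distance at least $\varepsilon_k$ from $t_J$. Place $\Phi_k$ there. By Lemma 6.1(i), choose its amplitude so that its contribution to $\widehat w$ has norm $A_J$. Then (17) holds for $j=J$.

*Step 3. The mean motion.* Let $j<J$, and suppose that the earlier impacts have been arranged. While $y_k$ is positive, its ripple is free, and $\langle y_k\rangle-\bar y-\tau_j\psi_j$ is affine in $t$. Lemma 6.1 gives

$$\sigma_j\le\sigma_{j+1}+CA_j,\qquad e_j\le e_{j+1}+(\sigma_{j+1}+CA_j)\Delta_j+Cc_j\hat\varepsilon_j .$$

Summing these inequalities and using (19), we get

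$$\sigma_j\le C\Big(\frac{c_J}N+A_j\Big),\qquad e_j\le C\Big((J-j+1)\frac{c_J}N+A_j\Big)\Delta_j+Cc_j\hat\varepsilon_j.\tag{20}$$

Since $c_J\le0.9^{J-j}c_j$, it follows that $\sigma_j\le Cc_j/N$ and $e_j\le Cc_j\Delta_j/N$.

These bounds justify the assumed positivity for large $N$. Before $H_j$ it is given by Lemma 6.1. On $H_j$ the bounds for the index $j+1$ and the sign of $\tau_j$ give $\langle y_k\rangle\ge c_{j+1}\Delta_j/5$, whereas $|w|\le C\varepsilon_kA_j$. After $H_j$ we have $c(s-t)>|w|$ up to the time $s-\varepsilon_k$. The bounds also show that impact $j$ takes place where the force vanishes.

*Step 4. The choice of $\tau_j$.* Adding $\tau$ to $\tau_j$ delays the arrival time $s$ of each $y_k$ with $J_k>j$ by $\tau/c$. It changes neither the speed $c$ nor the ripple. By (17) for the index $j+1$, the required gain $A_j/\|w^I\|$ lies in $[1.23,1.27]$. This interval is contained in the range of $G$.

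Put $\tau_j=\sum\tau_j^k$, where the sum is over $k\le K$ with $J_k>j$. Choose the numbers $\tau_j^k\in[0,2Lc_j\varepsilon_k]$ in the order of increasing $k$, so that the partial sum up to $k$ gives $\|\widehat w^I\|=A_j$ for $y_k$. The later terms change this norm by at most $CA_j\varepsilon_{k+1}/\varepsilon_k$. The nonlinear error is at most $CA_j^2/c_j$, and $\|\widehat w^{II}\|\le0.88A_j/100$. So (17) holds for the index $j$ if $N$ is large. This closes the induction.

*Step 5. The omitted seeds.* Let $i<k$ and $j=J_i$. Then $J\ge j^4$ and $\hat\varepsilon_j=\varepsilon_{i+1}$. By (20),

$$\frac{e_j}{c_j}\le C\Big[(J-j+1)\,0.9^{J-j}+j(8/9)^j+\varepsilon_{i+1}\Big]\le\frac{\varepsilon_i}4 .$$

So impact $j$ of $y_k$ takes place within $\varepsilon_i/2$ of $t_j$. The support of $\Phi_i$ is at distance at least $\varepsilon_i$ from $t_j$. Hence $y_k\ge c_j\varepsilon_i/4>|\Phi_i|$ on this support. Thus $y_k+\sum_{i<k}\Phi_i$ has the same negative part as $y_k$. It is therefore the solution of (16) with the full force $f^K$.

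*Step 6. Passage to the limit.* A subsequence of $\{f^K\}$ converges in $C^\infty$ to a force $f$ supported in $0\le t\le1/N$. For fixed $\varepsilon_k$ the solution depends continuously on the force. So, for every $k$, the solution with the force $f$ is, for $t\in H_N$, the sum of a function of $t$ and a ripple $w_k$ with

$$A_{N+1}/2\le\|w_k\|\le2A_{N+1}.$$

Take $N$ so large that $3/N<T$ and $\Omega$ contains a ball of radius $4/N$. Let $\zeta\in C_c^\infty(\Omega)$ equal $1$ on the concentric ball of radius $3/N$. Put

$$v(t,x)=\zeta(x)f(t-1/N,x_1),\qquad H=H_N+1/N .$$

Denote by $y^k$ the solutions in the statement. By finite speed of propagation they coincide with the translated one-dimensional solutions on $H\times D$, where $D$ is the concentric ball of radius $1/N$.

The ripples tend to zero uniformly and have zero mean over a period. Their energy on $D$ is at least $m+o(1)$, where $m=|D|A_{N+1}^2/8$. Apply weak lower semicontinuity to the means on $D$ and to $y^k$ outside $D$. Along a subsequence converging to $y$, for every interval $H'\subset H$ we get

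$$\int_{H'}E[y]\,dt\le\liminf_{k\to\infty}\int_{H'}E[y^k]\,dt-m|H'| .$$

Finally, $E[y^k](t)\le\int_0^t\int_\Omega vy^k_t$, and the right side converges to $\int_0^t\int_\Omega vy_t$. This proves the theorem. □

*Remark 6.3* For $n=1$ no limit point $y$ in Theorem 6.2 is an elastic state, by (3). Take $V=\{v\}$, $Y=C(\overline Q)$, $\omega=Q$ and $y_\partial=y$. Then $\liminf_{\varepsilon\to0}\inf\mathrm{P2}<\min\mathrm{P1}$ for every $\chi>0$. So neither compactness nor smoothness of the admissible controls restores the convergence of the classical penalty method.

Theorem 4.4 gives no explicit formula for $\varepsilon(\delta)$. We do not know whether the $L_1$ residual in Problem P3 can be replaced by the $L_2$ residual, or whether Theorem 6.2 holds for the cubic penalty. The proof of convergence relies on characteristics, and it leaves open the behavior of the exponential penalty for membranes.
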